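# Adaptive estimation of sparse Pauli channels to relative precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flammia and Wallman showed that all $4^n$ decay rates of a weak $n$-qubit Pauli channel can be estimated to relative precision from roughly $2^n$ measurements, in bases fixed beforehand. We determine how far this can be improved for channels with polynomially many error mechanisms, whose nonzero rates may be exponentially small. With $R$ rounds of adaptivity and $k$ noiseless ancilla qubits, the worst-case number of measurements at small constant precision is $\max\{1,2^{n/(2^R-1)-k}\}$, up to factors polynomial in $n$. Without ancillas, the cost is therefore $2^n$ in one round, $2^{n/3}$ in two and $2^{n/7}$ in three. About $\log_2 n-\log_2\log_2 n$ rounds are necessary and sufficient to make it polynomial. Our procedure uses only the benchmarking experiments of Flammia and Wallman and tolerates the same preparation and measurement errors. The lower bound allows arbitrary input states and final measurements, with arbitrary Clifford gates between uses of the channel. It needs only errors of weight at most two. With an arbitrarily small fractional loss in the exponent, it also holds for finite-range noise and for bounded-degree Markov fields on a line.

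## I. Introduction

A Pauli channel damps each Pauli observable $P_h$ by a factor $f_h$, at a decay rate $r_h=1-f_h$. These rates can differ by many orders of magnitude. The smallest ones identify the observables that the noise almost conserves, which is where a code tailored to the device would store information. Predicting how long those observables survive requires knowing each $r_h$ to within a small fraction of its own value.

Flammia and Wallman [1, Proposition 8] achieve this guarantee for all $4^n$ rates at once, even with state preparation and measurement (SPAM) errors. Their procedure visits $2^n+1$ stabilizer bases, and its number of measurements is only polylogarithmic in the inverse of the smallest rate. They also give procedures of polynomial cost for a short list of errors and for local noise. Those procedures measure accuracy against the total error rate or the largest local error rate, so they do not resolve much slower decays. Their paper leaves open both lower bounds and improved scaling.

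We ask whether sparsity or locality makes the stronger guarantee available at polynomial cost. For sparse noise it does, but only if later bases are chosen in light of earlier outcomes. We find the exact exponent for every number of rounds.

### A. Summary of Results

We call a channel $s$-sparse if it has at most $s$ nontrivial errors, or if it is generated by at most $s$ independent error mechanisms. The second case is the sparse Pauli–Lindblad model used in error mitigation [2]. As in [1], the cost is the number of measurements, and one measurement may follow many uses of the channel. Throughout, the nonzero decay rates lie in $[\Delta,1/2]$ for a known $\Delta$.

**Result 1** (Informal statement of Theorem 4). *Under the noise and SPAM assumptions of [1], every decay rate of an $s$-sparse channel can be estimated to relative precision $\epsilon$ in $R$ rounds, using $k$ noiseless ancillas and*
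$$
\max\{1,2^{n/(2^R-1)-k}\}\cdot\mathrm{poly}\bigl(n,s,1/\epsilon,\log(1/\Delta)\bigr)
$$
*measurements. The errors may be unknown and of any weight. Given a polynomial-size list of candidate errors, the classical processing takes time polynomial in the number of measurements.*

The lower bound concerns experiments that prepare any state, alternate the channel with any Clifford gates, and end with any measurement.

**Result 2** (Informal statement of Theorem 5 and Corollary 8). *There are $(2n+1)$-sparse channels, with errors of weight at most two and $\log(1/\Delta)=O(n)$, for which every $R$-round protocol of this kind needs $2^{n/(2^R-1)-k}/O(nR)$ measurements to reach relative precision $1/4$. This holds even without SPAM errors.*

Thus the factor $2^n$ in [1] is unavoidable in one round without ancillas, even for very simple noise. Locality does not remove the obstacle.

**Result 3** (Informal statement of Corollaries 8 and 9). *For every fixed $w\ge2$, the bound in Result 2 holds with $(1-1/w)n$ in place of $n$ in the exponent when the errors have range $w$ on a line. It also holds with this exponent for strictly positive Markov fields on a known one-dimensional factor graph of bounded degree.*

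The hard channels have widely separated rates, and Theorem 5 quantifies the dependence on that separation. Some separation is needed, because additive and relative precision differ only polynomially when all rates are within a polynomial factor of each other.

### B. Proof techniques

Our procedure finds a dominant error, estimates the rates of the observables that anticommute with it, and continues on the subgroup that commutes with it. Done directly, this takes $2n$ rounds. However, a random stabilizer basis on $q$ logical qubits already contains useful samples from any given subgroup of dimension above $q$. Half of the remaining steps can therefore be carried out on data that have already been collected. Using $2^\beta$ times as many bases gains another $\beta$ dimensions. One round then replaces $q$ by at most $(q-\beta)/2$, and this recursion gives the exponent.

For the lower bound, a few "bus" qubits record a hidden parity of the errors on the other qubits. Those qubits are split into blocks, each half as large and much less noisy than the one before. A short experiment sees nothing of the slower blocks. In a long experiment, the first block whose parity is still unknown scrambles the record. Each round can thus uncover only one more block.

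### C. Comparison with Prior Work

Harper, Yu and Flammia [3] learn sparse Pauli channels with additive error. Flammia and O'Donnell [4] estimate all error probabilities in the $\infty$-norm, either additively or relative to the total error probability. Rouzé and Stilck França [5] learn local Pauli noise in diamond norm. Converting such guarantees into relative precision for every decay rate costs a polynomial in the ratio of the largest rate to the smallest. Result 1 depends only polylogarithmically on $1/\Delta$, which is an exponential improvement on the channels of Result 2.

Exponential lower bounds for unrestricted Pauli channels, including tradeoffs with the number of ancillas, appear in [6–9]. Their hard instances are close to completely depolarizing and have exponentially many errors. Adaptivity does not remove those bounds [7–9], and Trinh and Yu [10] show that it does not help when maximally entangled inputs are available. Exponential gains from adaptivity are known in the tomography of structured states [11]. We know of no earlier round hierarchy for Pauli channel estimation.

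Several of our ingredients are borrowed. Lemma 1 is the ratio estimator of [1,12]. Learning strong terms before weak ones is used in Hamiltonian learning [13], and related work on Lindbladians uses error correction during the evolution [14]. The bus resembles the gauge wires of [15]. Lemma 6 is a privacy amplification calculation in the style of [16], and the argument across rounds follows the pattern of pointer chasing [17].

## II. Mathematical Preliminaries

We identify the Pauli group on $N$ qubits, modulo phases, with $\mathsf P^N=\mathbb F_2^{2N}$. The symplectic form $\langle a,h\rangle$ equals $1$ exactly when $P_a$ and $P_h$ anticommute. The commutant of a subgroup $\mathsf G$ is $\mathsf C_{\mathsf G}$, and its radical is $\operatorname{rad}\mathsf G=\mathsf G\cap\mathsf C_{\mathsf G}$. The quotient $\mathsf G/\operatorname{rad}\mathsf G$ is a symplectic space, whose dimension we write as $2q(\mathsf G)$. The maximal stabilizer subgroups of $\mathsf G$ are the preimages of the maximal isotropic subspaces of this quotient.

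A Pauli channel $\Lambda(\rho)=\sum_a p_aP_a\rho P_a$ has decay rates
$$
r_h=1-f_h=2\sum_{a:\langle a,h\rangle=1}p_a .
$$

For a subgroup $\mathsf V$, let $\mathcal T_{\mathsf V}$ conjugate by a uniformly random element of $\mathsf V$. This map keeps the Pauli components in $\mathsf C_{\mathsf V}$ and removes the others. In particular, $\mathcal T_{\mathsf V}\mathcal T_{\mathsf W}=\mathcal T_{\mathsf V+\mathsf W}$.

We write $D$ for relative entropy in nats, and use joint convexity, data processing and Pinsker's inequality. The quantity $D(\rho\|\mathcal T_{\mathsf V}\rho)$ equals the entropy gained under $\mathcal T_{\mathsf V}$, so it is additive along an increasing chain of subgroups. We also use the bound by the sandwiched Rényi divergence of order two [18],
$$
D(\rho\|\tau)\le\ln\operatorname{Tr}\bigl[(\tau^{-1/4}\rho\,\tau^{-1/4})^2\bigr]. \tag{1}
$$
Here the support of $\rho$ lies in that of $\tau$, and inverses are taken on the support.

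### A. Model assumptions

**Definition 1** (Sparse channels). A Pauli channel is *$s$-sparse* if one of the functions $\gamma(h)=r_h$ or $\gamma(h)=-\ln f_h$ has the form
$$
\gamma(h)=\sum_{a\in\mathsf E}\lambda_a\,1[\langle a,h\rangle=1],\qquad |\mathsf E|\le s,\quad\lambda_a>0 .
$$
It has *gap* $\Delta$ if every nonzero $r_h$ lies in $[\Delta,1/2]$.

The first choice describes at most $s$ nontrivial errors, with $\lambda_a=2p_a$. The second describes errors $a\in\mathsf E$ that occur independently with probabilities $(1-e^{-\lambda_a})/2$. The learner knows $s$, $\Delta$, which choice applies, and a candidate set $\mathsf E_0\supseteq\mathsf E$. The candidate set may be all of $\mathsf P^n$.

**Definition 2** (Experiments and rounds). Let $0\le k\le n$ and $N=n+k$. An *experiment* prepares any $N$-qubit state, performs any finite number of steps, and ends with any measurement. A step applies $\Lambda$ to the first $n$ qubits and then any Clifford gate to all $N$ qubits. An *$R$-round protocol* runs $R$ lists of experiments, each chosen from the outcomes of the earlier lists. Its cost is the worst-case total number of experiments. It achieves *relative precision* $\epsilon$ if, with probability at least $2/3$,
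$$
|\hat r_h-r_h|\le\epsilon r_h\qquad\text{for all }h\in\mathsf P^n .
$$

The lower bound grants perfect preparations, gates and measurements. The upper bound uses only the experiment $\mathbf{RunCB}$ of [1], under that paper's assumptions of gate-independent, time-stationary, Markovian noise and $\frac12$-stable SPAM. The gate noise acts trivially on the ancillas, and $\Lambda$ denotes its Pauli twirl. We extend $f_h$ and $\gamma(h)$ to $\mathsf P^N$ by ignoring the ancilla part of $h$.

We need only the following consequence of these assumptions [1, Proposition 5 and Lemma 6]. For a stabilizer group $\mathsf S$ and a length $m\ge0$, one experiment returns a syndrome $z$ with
$$
\mathbb E\,(-1)^{\langle h,z\rangle}=A_hf_h^m\qquad\text{for all }h\in\mathsf S . \tag{2}
$$
The unknown coefficient $A_h\ge1/2$ may depend on $\mathsf S$ but not on $m$.

## III. Estimation procedure and sample complexity

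We begin with a version of [1, Proposition 8] that fixes its sequence lengths in advance and permits vanishing rates.

**Lemma 1.** *Let $\Lambda$ have gap $\Delta$, let $\eta\le1/10$, and put $L=2+\lceil\log_2(1/\Delta)\rceil$. For any stabilizer group $\mathsf S$, a fixed list of $O\bigl(\eta^{-2}L(N+\log(L/\delta))\bigr)$ experiments gives, with probability at least $1-\delta$, estimates satisfying $|\tilde\gamma(h)-\gamma(h)|\le\eta\gamma(h)$ for all $h\in\mathsf S$.*

*Proof.* Use the lengths $0,1,2,4,\dots$, ending with the first power of two that is at least $1/\Delta$. Let $u_m$ be the empirical mean in (2) at length $m$, divided by the empirical mean at length $0$. By Hoeffding's inequality and a union bound, we may assume that $|u_m-f_h^m|\le\eta/10$ for all $h$ and $m$.

Put $x=-\ln f_h$. At the first $m\ge1$ with $u_m\le1/2$, set $\tilde x=-(\ln u_m)/m$. If there is no such $m$, set $\tilde x=0$; this happens exactly when $f_h=1$. Otherwise, the stopping rule and $f_h\ge1/2$ give $0.24\le f_h^m\le0.51$. Hence $mx\ge0.67$ and $m|\tilde x-x|\le\eta/2.3$, so $|\tilde x-x|\le\eta x$.

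The function $1-e^{-x}$ is increasing, concave and zero at the origin. Therefore $1-e^{-\tilde x}$ estimates $r_h$ to the same relative precision. ∎

The next lemma shows that bases chosen for a group $\mathsf G$ can be reused for a large subgroup $\mathsf H$ that was unknown when they were chosen. Write $\bar{\mathsf H}$ for the image of $\mathsf H$ in $\mathsf G/\operatorname{rad}\mathsf G$, and put $q=q(\mathsf G)$ and $\pi=1/(2^q+1)$.

Let $\mathsf S$ be a uniformly random maximal stabilizer subgroup of $\mathsf G$. Draw $h_0$ uniformly from $\mathsf H\cap\operatorname{rad}\mathsf G$. Draw $h_1$ uniformly from $(\mathsf H\cap\mathsf S)\setminus\operatorname{rad}\mathsf G$, taking $h_1=0$ if this set is empty. Both elements lie in $\mathsf S$. Give them the weights
$$
v_0=\frac{|\mathsf H\cap\operatorname{rad}\mathsf G|}{|\mathsf H|},\qquad
v_1=\frac{|(\mathsf H\cap\mathsf S)\setminus\operatorname{rad}\mathsf G|}{\pi|\mathsf H|}.
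$$

**Lemma 2.** *For every real function $\phi$ on $\mathsf H$,*
$$
\mathbb E[v_0\phi(h_0)+v_1\phi(h_1)]=\mathbb E_{h\in\mathsf H}\,\phi(h).
$$
*If $\dim\bar{\mathsf H}\ge q-\beta$ with $\beta\ge0$, then $\mathbb E(v_0+v_1)^2\le10\cdot2^\beta$.*

*Proof.* The case $q=0$ is immediate. Otherwise, by symmetry, each nonzero class in $\mathsf G/\operatorname{rad}\mathsf G$ lies in $\bar{\mathsf S}$ with probability $(2^q-1)/(4^q-1)=\pi$. This proves the first claim.

Conditioned on containing a nonzero class $x$, the space $\bar{\mathsf S}/\langle x\rangle$ is a uniform maximal isotropic subspace of $x^\perp/\langle x\rangle$. Any other nonzero class is therefore included with conditional probability at most $1/(2^{q-1}+1)\le2\pi$. Since
$$
v_1=\frac{|(\bar{\mathsf H}\cap\bar{\mathsf S})\setminus\{0\}|}{\pi|\bar{\mathsf H}|},
$$
we obtain $\mathbb Ev_1^2\le2+1/(\pi|\bar{\mathsf H}|)\le2+2^{\beta+1}$. Finally, $(v_0+v_1)^2\le2+2v_1^2$. ∎

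Errors that differ by an element of $\mathsf C_{\mathsf H}$ act identically on $\mathsf H$. For $a\notin\mathsf C_{\mathsf H}$, let $\lambda_{\mathsf H}(a)$ be the sum of $\lambda_{a'}$ over $a'\in\mathsf E\cap(a+\mathsf C_{\mathsf H})$. Orthogonality of characters gives
$$
\lambda_{\mathsf H}(a)=-2\,\mathbb E_{h\in\mathsf H}\bigl[\gamma(h)(-1)^{\langle a,h\rangle}\bigr]. \tag{3}
$$
We estimate this average by sampling, as in [1, Theorem 11]. Fix $0<\epsilon\le1/2$ and set
$$
\beta=\max\Bigl\{0,\frac n{2^R-1}-k\Bigr\},\qquad\eta=\frac{\epsilon}{102s^2},
$$
$$
J=\lceil320\cdot2^\beta/\eta^2\rceil,\qquad B=8\lceil\ln(12n4^n)\rceil+1 .
$$
A *batch* for $\mathsf G$ consists of $BJ$ independent random maximal stabilizer subgroups of $\mathsf G$, together with the data from Lemma 1 for each. The following subroutine is entirely classical.

> **Peel**$(\mathsf G,\mathsf H,\text{batch})$
>
> 1. For each subgroup in the batch, draw $h_0,h_1$ and compute $v_0,v_1$.
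> 2. For one representative $a\in\mathsf E_0$ of each nontrivial coset of $\mathsf C_{\mathsf H}$ that meets $\mathsf E_0$, form the $BJ$ values $-2\sum_{i=0}^1v_i\tilde\gamma(h_i)(-1)^{\langle a,h_i\rangle}$.
> 3. Average these values in $B$ blocks of size $J$. Let $\hat\lambda(a)$ be the median of the averages.
> 4. Keep the $s$ representatives with the largest estimates, or all of them if there are fewer. Let $a^\star$ have the largest estimate.
> 5. Return $a^\star$ and $\hat\gamma(h)=\sum_{a\text{ kept}}\hat\lambda(a)\,1[\langle a,h\rangle=1]$.

**Lemma 3.** *Suppose that $\mathsf E_0\not\subseteq\mathsf C_{\mathsf H}$, that $\dim\bar{\mathsf H}\ge q(\mathsf G)-\beta$, and that the batch is independent of $\mathsf H$ given $\mathsf G$. Outside an event of probability at most $1/(12n)$, if the estimates from Lemma 1 are accurate, then*
$$
|\hat\gamma(h)-\gamma(h)|\le\epsilon\gamma(h)\qquad\text{for all }h\in\mathsf H\text{ with }\langle a^\star,h\rangle=1 .
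$$

*Proof.* Let $\Gamma=\sum_{a\in\mathsf E\setminus\mathsf C_{\mathsf H}}\lambda_a$, so that $\gamma\le\Gamma$ on $\mathsf H$. If $\Gamma=0$, every estimate is zero and there is nothing to prove.

Fix $a$ and one block, and first use $\gamma$ in place of $\tilde\gamma$. By (3) and Lemma 2, each value has mean $\lambda_{\mathsf H}(a)$ and second moment at most $40\cdot2^\beta\Gamma^2$. Chebyshev's inequality puts the block average within $\eta\Gamma$ of its mean with probability at least $7/8$.

Since $\mathbb E(v_0+v_1)=1$, the block average of $v_0+v_1$ is at most $8$ with probability at least $7/8$. In that event, restoring $\tilde\gamma$ changes the block average by at most $16\eta\Gamma$. Both events occur with probability at least $3/4$, independently across blocks. By Hoeffding's inequality and a union bound over $a$, all medians satisfy
$$
|\hat\lambda(a)-\lambda_{\mathsf H}(a)|\le\xi:=17\eta\Gamma,
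$$
except with probability $4^ne^{-B/8}\le1/(12n)$.

If a coset of positive rate is discarded, then some kept coset has rate zero. The discarded rate is therefore at most $2\xi$. It follows that $|\hat\gamma-\gamma|\le3s\xi$ throughout $\mathsf H$. Moreover, if $\langle a^\star,h\rangle=1$, then
$$
\gamma(h)\ge\lambda_{\mathsf H}(a^\star)\ge\Gamma/s-2\xi\ge\Gamma/(2s).
$$
The relative error is at most $102s^2\eta=\epsilon$. ∎

The full procedure calls **Peel** for as long as the data from the current round remain useful.

> **AdaptiveRates**$(R)$
>
> 1. Set $\mathsf H:=\mathsf P^N$. Whenever $\mathsf E_0\subseteq\mathsf C_{\mathsf H}$, assign the estimate $0$ to all of $\mathsf H$ and stop.
> 2. Repeat $R$ times:
>    - Set $\mathsf G:=\mathsf H$ and collect $2n$ independent batches for $\mathsf G$.
>    - While $\dim\bar{\mathsf H}\ge q(\mathsf G)-\beta$, call **Peel** on an unused batch. Assign its function $\hat\gamma$ to the elements of $\mathsf H$ that anticommute with $a^\star$, and set $\mathsf H:=\{h\in\mathsf H:\langle a^\star,h\rangle=0\}$.

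The output is stored as the ordered list of pairs $(a^\star,\hat\gamma)$. To evaluate it at $h$, use the first pair with $\langle a^\star,h\rangle=1$, and return zero if there is none.

**Theorem 4.** *Let $\Lambda$ be $s$-sparse with gap $\Delta$, let $0<\epsilon\le1/2$, and assume (2). Then **AdaptiveRates** achieves relative precision $\epsilon$ in $R$ rounds with*
$$
2^\beta\cdot\tilde O\bigl(Rn^3s^8\epsilon^{-4}\log(1/\Delta)\bigr)
$$
*measurements and sequences of length $O(1/\Delta)$. Here $\tilde O$ hides a logarithm of its argument. The classical running time is polynomial in $|\mathsf E_0|$ and the number of measurements.*

*Proof.* Every call to **Peel** halves $\mathsf H$, and $\mathsf H$ always contains the Pauli group of the ancillas. There are therefore at most $2n$ calls in total, and the batches never run out.

Suppose that the procedure has not stopped after $R$ rounds. Let $q_\ell=q(\mathsf H)$ after round $\ell$, with $q_0=n+k$. During that round, the symplectic form on $\mathsf H$ factors through $\bar{\mathsf H}$. The exit condition of the inner loop thus gives
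$$
2q_\ell\le\dim\bar{\mathsf H}<q_{\ell-1}-\beta,\qquad\text{so}\qquad q_\ell+\beta<\tfrac12(q_{\ell-1}+\beta).
$$
The ancillas ensure that $q_R\ge k$. Hence $k+\beta<2^{-R}(n+k+\beta)$, which rearranges to $k+\beta<n/(2^R-1)$. This contradicts the choice of $\beta$, so every $h$ receives an estimate.

At most $2nRBJ$ stabilizer groups are measured. Apply Lemma 1 to each with $\delta=1/(12nRBJ)$. Together with Lemma 3, this bounds the total failure probability by $1/6+1/6$ and gives the stated number of measurements. The final zero estimates are exact because $\mathsf E\subseteq\mathsf E_0$. When $\gamma=-\ln f$, we output $\hat r_h=1-e^{-\hat\gamma(h)}$, which preserves relative precision as in Lemma 1.

Subgroups can be sampled and intersected by linear algebra over $\mathbb F_2$. The estimate $\tilde\gamma$ is needed at only two elements of each measured subgroup, and is computed from the stored syndromes. This gives the running time. ∎

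Rounds beyond $\lceil\log_2(n+1)\rceil$ can be left unused, so the factor $R$ is absorbed in the polynomial of Result 1.

## IV. A lower bound for each number of rounds

Fix $2\le w\le n$. Divide a line of $n$ qubits into $\lceil n/w\rceil$ consecutive *cells* of at most $w$ qubits. The first qubit of each cell is a *bus* qubit, and the others are *data* qubits. Put
$$
b=\Bigl\lfloor\frac{n-\lceil n/w\rceil}{2^R-1}\Bigr\rfloor .
$$
Choose disjoint blocks $B_1,\dots,B_R$ of data qubits with $|B_\ell|=2^{R-\ell}b$, and let $B_0$ contain any remaining data qubits. For $\ell\ge1$, the block $B_\ell$ has exactly $b$ more qubits than all later blocks together.

The hidden parameters are a Pauli string $g_\ell$ on each of $B_1,\dots,B_R$ and one bit $g_{R+1}$. There are $2n+1$ error mechanisms, arranged in levels.

- **Level $0$:** $Z$ on each bus qubit, $XX$ on each pair of consecutive bus qubits, and $X$ and $Z$ on each qubit of $B_0$.
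- **Level $\ell$, for $1\le\ell\le R$:** for each $i\in B_\ell$ and $c\in\{X_i,Z_i\}$, the error $c$, accompanied by $X$ on the bus qubit of the same cell exactly when $\langle c,g_\ell\rangle=1$.
- **Level $R+1$:** the errors $X$ and $ZX^{g_{R+1}}$ on the first bus qubit.

Write $a_j$ for the error of mechanism $j$. Each has weight at most two and range at most $w$. Fix a separation parameter $0<\nu<1$, and give the mechanisms at level $\ell$ the weight $\mu_\ell$, where
$$
\mu_0=\mu_1=\frac1{300n},\qquad\mu_{\ell+1}=\nu\mu_\ell\quad(\ell\ge1).
$$
Let $\mu(j)$ denote the weight of mechanism $j$.

In one use of the channel, a random set $I$ of mechanisms fires and the error is $\sum_{j\in I}a_j$. We take $\Pr(I)\propto\prod_{j\in I}\mu(j)$ on a family $\mathcal F$ of allowed sets. This family must contain all singletons, be closed under taking subsets, and not depend on $g$. Allowing only $|I|\le1$ gives the first kind of sparse channel in Definition 1. Allowing all sets gives the second.

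The weights sum to at most $0.01$. For every such $\mathcal F$, it follows that
$$
\Pr(I=\emptyset)\ge0.99,\qquad\Pr(I=\{j\})\ge0.99\mu(j),\qquad\Pr(j\in I)\le\mu(j). \tag{4}
$$
The errors generate $\mathsf P^n$, so $1.98\mu_{R+1}\le r_h\le0.02$ for every $h\ne0$. In particular, the channel has gap $\Delta=\mu_{R+1}=\nu^R/(300n)$.

**Theorem 5.** *For any allowed family $\mathcal F$, an $R$-round protocol with $k$ ancillas that achieves relative precision $1/4$ for every value of $g$ has cost*
$$
M\ge\min\Bigl\{\frac{2^{b-k}}{288nR},\ \frac1{21000\,n^5\nu}\Bigr\}. \tag{5}
$$

The proof uses two lemmas. In both, we fix $1\le\ell\le R$ and $g_1,\dots,g_{\ell-1}$, and take $g_\ell$ to be uniform. Mechanisms at levels at most $\ell$ are called *fast*, and the others *slow*. Let $\mathsf F$ be the span of the fast errors, and let $e$ be $X$ on the first bus qubit.

The first lemma says that a bus flip is almost invisible once the fast errors have been fully randomized.

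**Lemma 6.** *For every $N$-qubit state $\rho$ that does not depend on $g_\ell$,*
$$
\mathbb E_{g_\ell}\,D\bigl(\mathcal T_{\mathsf F}\rho\,\big\|\,\mathcal T_{\mathsf F+\langle e\rangle}\rho\bigr)\le2^{k-b}.
$$

*Proof.* Let $A$ consist of the blocks after $B_\ell$ and the ancillas, and abbreviate $B_\ell$ to $B$. Their dimensions satisfy $d_A/d_B=2^{k-b}$.

Let $Z_{\rm bus}$ be the product of $Z$ over the bus. A Pauli operator that commutes with level $0$ acts on the bus as $\mathbb 1$ or $Z_{\rm bus}$. In either case, commutation with the other fast errors determines it on $B_0,\dots,B_\ell$. Thus $\mathsf C_{\mathsf F}$ is generated by the Paulis on $A$ and the operator $P=Z_{\rm bus}P_{g_1}\cdots P_{g_\ell}$, which anticommutes with $e$. The two states in the lemma are therefore
$$
\frac{\mathbb 1\otimes\rho_A+P\otimes W_{g_\ell}}{d}\qquad\text{and}\qquad\frac{\mathbb 1\otimes\rho_A}{d},
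$$
where $W_{g_\ell}=\operatorname{Tr}_{A^c}(P\rho)$ and $d$ is the dimension of $A^c$. Let a tilde denote multiplication by $\rho_A^{-1/4}$ on both sides. By (1), the relative entropy is at most $\ln(1+\operatorname{Tr}\tilde W_{g_\ell}^2)\le\operatorname{Tr}\tilde W_{g_\ell}^2$.

Define $Y=\operatorname{Tr}_{(BA)^c}(Z_{\rm bus}P_{g_1}\cdots P_{g_{\ell-1}}\rho)$. This operator does not depend on $g_\ell$. It satisfies $-\rho_{BA}\le Y\le\rho_{BA}$ and $W_{g_\ell}=\operatorname{Tr}_B(P_{g_\ell}Y)$. Parseval's identity in the Pauli basis of $B$ gives
$$
\mathbb E_{g_\ell}\operatorname{Tr}\tilde W_{g_\ell}^2=\frac{\operatorname{Tr}\tilde Y^2}{d_B}\le\frac{\operatorname{Tr}\tilde\rho_{BA}^2}{d_B}.
$$
The inequality holds because $\operatorname{Tr}[(\tilde\rho_{BA}-\tilde Y)(\tilde\rho_{BA}+\tilde Y)]\ge0$. Finally, $\rho_{BA}\le\mathbb 1$ implies
$$
\operatorname{Tr}\tilde\rho_{BA}^2=\operatorname{Tr}\bigl[\rho_A^{-1/2}\rho_{BA}\rho_A^{-1/2}\rho_{BA}\bigr]\le\operatorname{Tr}\bigl[\rho_A^{-1/2}\rho_{BA}\rho_A^{-1/2}\bigr]\le d_A .\qquad∎
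$$

We next extend this to an experiment of any length with any Clifford gates. Apart from a limited number of steps, during which slow errors are unlikely, the fast errors have enough time to randomize.

**Lemma 7.** *Fix an experiment, and put $\delta_0=2^{-n}/24+864n^5\nu$. There are states $\rho'_g$ and $\tau_g$ with the following properties.*

1. *The state just before measurement is within trace distance $\delta_0$ of $\rho'_g$.*
2. *The state $\tau_g$ does not depend on $g_{\ell+1},\dots,g_{R+1}$.*
3. *For every value of those later parameters, $\mathbb E_{g_\ell}D(\rho'_g\|\tau_g)\le4n\,2^{k-b}$.*

*Proof.* Let $\rho$ be the input. Move all errors to the start of the circuit, and absorb the product of the Clifford gates into the measurement. An error $a$ at step $t$ becomes $L_ta$, where $L_t$ is a symplectic matrix fixed by the experiment. These matrices lie in a binary vector space of dimension $4N^2\le16n^2$.

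Put $T=\lceil17n^2/\mu_\ell\rceil\le18n^2/\mu_\ell$, and initially let $\mathcal U$ be the whole matrix space. If a hyperplane of $\mathcal U$ omits $L_t$ for fewer than $T$ of the steps with $L_t\in\mathcal U$, replace $\mathcal U$ by that hyperplane. Repeat until this is impossible. Call step $t$ *regular* if $L_t$ lies in the final $\mathcal U$. There are at most $16n^2T$ irregular steps, and every hyperplane of $\mathcal U$ omits the matrices of at least $T$ regular steps.

By (4), the firing set at each step can be sampled as follows. For each fast $j$, the step receives the label $j$ with probability $\mu_\ell$, the labels being mutually exclusive. At a step labelled $j$, a fair coin chooses between $\{j\}$ and $\emptyset$. At an unlabelled step, the set is drawn from the remaining probability mass.

Let $y$ record all labels and firings except the fair coins at regular steps. Its distribution does not depend on $g$. Call $y$ *good* if both of the following hold:

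- For every fast $j$, the matrices at the regular steps labelled $j$ span $\mathcal U$.
- No slow mechanism fires at an irregular step.

Union bounds over mechanisms, hyperplanes and irregular steps give
$$
\Pr(y\text{ is not good})\le3n\,2^{16n^2}e^{-\mu_\ell T}+16n^2T\cdot3n\,\mu_{\ell+1}\le\delta_0 .
$$

Let $\mathsf V$ be the sum of $L_t\mathsf F$ over regular $t$, and let $\mathsf K$ be the span of $L_te$ over regular $t$. Given a good $y$, the unrecorded coins contribute a uniform element of $\mathsf V$. The output is then $P_x(\mathcal T_{\mathsf V}\rho)P_x$, where $x=x(y,g)$ is the sum of the recorded errors after propagation. Define
$$
\rho'_g=\mathbb E\bigl[P_x(\mathcal T_{\mathsf V}\rho)P_x\mid y\text{ good}\bigr],\qquad
\tau_g=\mathbb E\bigl[P_x(\mathcal T_{\mathsf V+\mathsf K}\rho)P_x\mid y\text{ good}\bigr].
$$
The first property follows from the bound on the probability of a bad $y$.

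Changing the later parameters alters slow errors only by bus flips. For good $y$, these errors occur at regular steps. Every bus flip differs from $e$ by level-$0$ errors, so $x$ changes by an element of $\mathsf V+\mathsf K$. This proves the second property.

For the third, choose regular steps $t_1,\dots,t_u$, with $u\le2N\le4n$, such that the vectors $L_{t_i}e$ span $\mathsf K$. Set $\mathsf V_0=\mathsf V$ and $\mathsf V_i=\mathsf V_{i-1}+\langle L_{t_i}e\rangle$. Joint convexity and additivity along this chain give
$$
D(\rho'_g\|\tau_g)\le\sum_{i=1}^uD\bigl(\mathcal T_{\mathsf V_{i-1}}\rho\,\big\|\,\mathcal T_{\mathsf V_i}\rho\bigr)
\le\sum_{i=1}^uD\bigl(\mathcal T_{L_{t_i}\mathsf F}\rho\,\big\|\,\mathcal T_{L_{t_i}(\mathsf F+\langle e\rangle)}\rho\bigr).
$$
The last step is data processing under $\mathcal T_{\mathsf V_{i-1}}$, using $L_{t_i}\mathsf F\subseteq\mathsf V_{i-1}$. The steps $t_i$ do not depend on $g_\ell$. After a fixed Clifford change of basis, Lemma 6 bounds the expectation of each summand by $2^{k-b}$. ∎

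*Proof of Theorem 5.* Choose all hidden parameters independently and uniformly. The observable
$$
P_{h^\star}=Z_{\rm bus}P_{g_1}\cdots P_{g_R}
$$
commutes with every error at levels $0,\dots,R$. It anticommutes with one mechanism at level $R+1$ if $g_{R+1}=0$, and with both if $g_{R+1}=1$. By (4), its rate is at most $2\Delta$ in the first case and at least $3.96\Delta$ in the second. Given $g_1,\dots,g_R$, an estimate of relative precision $1/4$ therefore determines $g_{R+1}$.

Suppose that $M$ is smaller than both terms in (5). Then $M\le2^n$, and so $M\delta_0<1/12$.

Consider an idealized run in which each experiment of round $\ell$ measures the state $\tau_g$ supplied by Lemma 7 for that $\ell$. By induction, the distribution of its record through round $\ell$ depends only on $g_1,\dots,g_\ell$. The complete record and $g_1,\dots,g_R$ are thus jointly independent of $g_{R+1}$. The idealized run succeeds with probability at most $1/2$.

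Let $Q_\ell$ be the joint distribution of $g$ and the record when the first $\ell$ rounds are idealized and the others are real. Then $Q_{\ell-1}$ and $Q_\ell$ differ only in how round $\ell$ is answered. In both, the experiments of that round are independent of $g_\ell$ given the other parameters.

Let $M_\ell$ be the expected number of these experiments. It is the same as in the fully idealized run, so $\sum_\ell M_\ell\le M$. Conditioned on $g$ and the earlier record, outcomes within a round are independent, and their relative entropies add. Lemma 7, Pinsker's inequality and Jensen's inequality give
$$
d_{\rm TV}(Q_{\ell-1},Q_\ell)\le M_\ell\delta_0+\sqrt{2nM_\ell\,2^{k-b}} .
$$
Summing over $\ell$ and applying the Cauchy–Schwarz inequality yields
$$
d_{\rm TV}(Q_0,Q_R)\le M\delta_0+\sqrt{2nRM\,2^{k-b}}<\tfrac1{12}+\tfrac1{12}.
$$
The real protocol therefore succeeds with probability less than $2/3$, a contradiction. ∎

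**Corollary 8.** *For either kind of sparse channel and every $2\le w\le n$, there is a family with $s=2n+1$, $\log(1/\Delta)=O(n)$, and errors of weight at most two and range at most $w$, on which relative precision $1/4$ requires $2^{b-k}/(288nR)$ measurements. For $w=n$, this matches Theorem 4 up to a polynomial in $n$.*

*Without ancillas, polynomial cost for all such channels requires $R\ge\log_2n-\log_2\log_2n-O(1)$, even for $w=2$. Conversely, $\lceil\log_2(1+n/\log_2n)\rceil$ rounds suffice whenever $s$, $1/\epsilon$ and $\log(1/\Delta)$ are polynomial in $n$.*

*Proof.* The lower bound is trivial if $b=0$, so assume $2^R\le n$. Take $\nu=2^{-b}/(21000n^5)$ in Theorem 5. Then $\log(1/\Delta)=O(Rb+R\log n)=O(n)$. For $w=n$, we have $b\ge n/(2^R-1)-1$. For $w=2$, we have $b=\lfloor\lfloor n/2\rfloor/(2^R-1)\rfloor$, and polynomial cost forces $b=O(\log n)$. For the converse, the stated number of rounds makes $2^\beta\le n$ in Theorem 4. ∎

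## V. Bounded degree graphical models

The local channels studied in [1] are Markov fields: their error probabilities are proportional to products of strictly positive local potentials. The freedom to choose $\mathcal F$ lets us cover this model too.

**Corollary 9.** *For every fixed $w\ge2$, the bound (5) holds for a family of strictly positive Markov fields with gap $\nu^R/(300n)$. Their factor graph is known. Each factor involves at most $4w$ consecutive qubits, and each qubit belongs to at most four factors.*

*Proof.* Each mechanism occupies one cell or two adjacent cells. These cells do not depend on $g$, and the error is nontrivial on each of them. Let $\mathcal F$ contain the sets of mechanisms whose occupied cells neither overlap nor touch.

The probability of an error is then proportional to a product over its maximal runs of nontrivial cells. A run contributes the total weight of the mechanisms that produce exactly that pattern. In particular, it contributes zero if it has more than two cells.

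Assign each contribution to the first cell of its run, and assign $1$ to every other cell. The factor at cell $c$ depends only on cells $c-1,\dots,c+2$. This gives the required factor graph with nonnegative potentials.

Now replace every zero value of a potential by $\zeta>0$. As $\zeta\to0$, the eigenvalues converge to those of the original channel. Let $\zeta'$ be their largest change, with $\zeta$ small enough that all nontrivial eigenvalues remain in $[1/2,1-\Delta]$.

In any experiment, each Pauli coefficient is multiplied by a product of some number $j$ of nontrivial eigenvalues. This product changes by at most
$$
j(1-\Delta)^{j-1}\zeta'\le\zeta'/\Delta .
$$
The output states therefore converge uniformly over all experiments, whatever their length. In the proof of Theorem 5, both the separation of the two possible rates and the final bound on the success probability are strict. They persist for sufficiently small $\zeta$. ∎

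This is consistent with [1, Proposition 18]. That proposition controls the $1$-norm of the error distribution, at a cost that depends on how positive the field is. Corollary 9 shows that bounded degree alone does not give relative precision for every decay rate at polynomial cost in any constant number of ancilla-free rounds.

## VI. Conclusion

For sparse Pauli noise, the number of measurements needed to resolve every decay rate is governed by the exponent $n/(2^R-1)-k$. The procedure of Flammia and Wallman has the optimal exponent for one round without ancillas. Choosing the same kind of benchmarking experiments over logarithmically many rounds brings the cost down to a polynomial, and that many rounds are required even for finite-range noise on a line.

Several questions remain. We have not optimized the powers of $s$ and $1/\epsilon$. When the candidate set is exponentially large, our bound on measurements still holds but the classical processing is inefficient. For general Markov fields we have proved only the lower bound. Finally, the lower bound does not cover non-Clifford gates, measurements or resets in the middle of a sequence, and it would be useful to know which of these can substitute for rounds of adaptivity.
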